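# The Limit of Extrapolated Momentum: Tight Rates from Lipschitz Hessians to Analytic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam⁺ reduces variance by evaluating one stochastic gradient at an extrapolated point. It relies on smoothness of the objective, whereas SPIDER and STORM rely on smoothness of the samples and reach complexity $O(\epsilon^{-3})$. This paper determines how far the first kind of smoothness can replace the second. Suppose the $p$-th derivative of the objective is $L_p$-Lipschitz for any finite or infinite set of orders containing $p=1$. With initial gap $\Delta$ and variance $\sigma^2$, finding an $\epsilon$-stationary point for small $\epsilon$ takes
$$\Theta\Big(\Delta\sigma^2\epsilon^{-3}\inf_p(L_p/\epsilon)^{1/p}\Big)$$
stochastic gradients, with absolute constants. Analytic objectives therefore cost $\Theta(\epsilon^{-3}\log(1/\epsilon))$, and $O(\epsilon^{-3})$ is possible only for band-limited classes. The lower bound holds for all randomized algorithms. It is attained by a version of Adam⁺ with a random extrapolation length and signed weights. We also show that the exponent of Adam⁺ itself is $3.5$: it achieves this rate with batch size one and does no better on band-limited objectives.

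## 1 Introduction

Adam⁺ (Liu et al., 2020) keeps a moving average of stochastic gradients taken at extrapolated points and normalizes its step by the square root of the norm of that average. Extrapolation cancels the first-order lag of the average, and a Lipschitz Hessian controls the remainder. Liu et al. observe that the resulting error recursion resembles those of SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019), although no sample is evaluated twice or assumed smooth. They prove complexity $O(\epsilon^{-4.5})$. Large batches improve this to $O(\epsilon^{-3.625})$, or to $O(\epsilon^{-3.5})$ with a different normalization.

These rates fall short of the $O(\epsilon^{-3})$ of SPIDER, which raises three questions. First, can more smoothness of the objective close the gap? Second, is anything gained by combining the two kinds of smoothness? Third, does Adam⁺ itself benefit from a smoother objective?

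We study these questions for the problem
$$\min_{w\in\mathbb R^d}F(w),$$
where the aim is to output $w$ with $\mathbb E\|\nabla F(w)\|\le\epsilon$ at a cost independent of $d$. Let $L_p\in(0,\infty]$ bound the Lipschitz constant of $\nabla^pF$, and define
$$\omega(\epsilon)=\inf_{p\ge1}(L_p/\epsilon)^{1/p}.\tag{1}$$

The closest earlier results treat finitely many orders. Arjevani et al. (2020) prove a lower bound for zero-respecting algorithms involving the finite version of (1). Its constant depends on the highest order, and its hard function is not analytic. He (2024) obtains $\widetilde O(\epsilon^{-3-1/p})$ using $p-1$ extrapolations per step. That bound contains a factor of at least $(p!)^6$, so optimizing over $p$ leaves an overhead larger than every power of $\log(1/\epsilon)$. We remove the dependence on the order from both sides. Table 1 compares the results, and Appendix F discusses further related work.

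**Table 1.** Complexity without a smoothness assumption on the samples.

| Setting | Earlier bounds | This paper |
|---|---|---|
| Adam⁺, Lipschitz Hessian | $O(\epsilon^{-3.625})$ | $\Theta(\epsilon^{-3.5})$ |
| Lipschitz $p$-th derivative | $\Omega_p(\epsilon^{-3-1/p})$, $\widetilde O_p(\epsilon^{-3-1/p})$ | Tight, with constants free of $p$ |
| Gevrey, $L_p=(p!)^s$ | At most $\epsilon^{-3-o(1)}$ | $\Theta(\epsilon^{-3}\log^s(1/\epsilon))$ |
| Analytic, $L_p=p!$ | At most $\epsilon^{-3-o(1)}$ | $\Theta(\epsilon^{-3}\log(1/\epsilon))$ |
| Band-limited, $L_p=1$ | At most $\epsilon^{-3-o(1)}$ | $\Theta(\epsilon^{-3})$ |

The paper makes three contributions.

- We prove the lower bound $\Omega(\Delta\sigma\min\{\bar L,\sigma\omega(\epsilon)\}\epsilon^{-3})$, where $\bar L\le\infty$ is the mean-squared smoothness of the samples. The hard objective is an entire function.
- We give an extrapolation method of complexity $O(\Delta\sigma^2\omega(\epsilon)\epsilon^{-3})$. The better of this method and SPIDER is therefore optimal, and combining the two kinds of smoothness gains at most a constant factor.
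- We prove matching upper and lower bounds of order $\epsilon^{-3.5}$ for Adam⁺ itself.

## 2 Algorithm and Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $L=L_1$.

Fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on some interval $[-c_0,c_0]$ and vanishes outside $[-2c_0,2c_0]$. After a dilation, we may assume $\int|sK(s)|\,ds\le1/2$. Define
$$k_\beta(s)=\frac{K(s-\beta)-(1-\beta)K(s)}{\beta},\qquad W(s)=\pi(1+s^2)k_\beta(s).$$

> **Algorithm 1: Adam⁺ with signed random extrapolation**
>
> **Require:** $\alpha,\beta\in(0,1)$, accuracy $\epsilon$, batch sizes $T_0$ and $m$, initial point $w_0$.
>
> Let $z_0$ be the average of $T_0$ stochastic gradients at $w_0$. For $t=0,\dots,T-1$:
>
> 1. Set $\rho_t=\max(\|z_t\|,\epsilon)$ and $v_t=-\alpha z_t/(\rho_t\,\omega(\rho_t))$.
> 2. Set $w_{t+1}=w_t+\beta v_t$.
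> 3. For $j=1,\dots,m$, independently draw $\varphi_j$ uniformly from the $j$-th of $m$ equal subintervals of $(-\pi/2,\pi/2)$. Put $S_j=\tan\varphi_j$ and obtain a fresh stochastic gradient $g_j$ at $w_t+S_jv_t$.
> 4. Set $z_{t+1}=z_t+\frac\beta m\sum_{j=1}^mW(S_j)(g_j-z_t)$.
>
> Return a uniformly random element of $w_0,\dots,w_{T-1}$.

Replacing $S_j$ and $W(S_j)$ by $1$, and $\omega(\rho)$ by $\sqrt{L_2/\rho}$, gives exactly Adam⁺. Its square-root normalization is thus the second-order case of step 1.

To see why signed weights appear, let $G(s)=\nabla F(w_t+sv_t)$. An average without lag requires
$$\mathbb E[WG(S)]=\frac{G(\beta)-(1-\beta)G(0)}\beta .$$
For $G=1,s,s^2$, this says $\mathbb EW=\mathbb E[WS]=1$ and $\mathbb E[WS^2]=\beta<1$. By Cauchy–Schwarz, nonnegative weights cannot satisfy all three.

### 2.1 A Lower Bound and Matching Convergence

**Assumption 1.** Let $\Delta,\sigma>0$ and $L_p\in(0,\infty]$, with $L_1<\infty$ and $\inf_pL_p^{1/p}>0$.

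(i) Whenever $L_p<\infty$, $\nabla^pF$ exists and is $L_p$-Lipschitz in operator norm.

(ii) For all $w$, $\mathbb E\,g(w;\xi)=\nabla F(w)$ and $\mathbb E\|g(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

(iii) $F(w_0)-\inf F\le\Delta$.

**Remark:** The setting of Liu et al. is $L_p=\infty$ for $p\ge3$. In all cases $\omega$ is positive and nonincreasing, and $\rho\,\omega(\rho)$ is nondecreasing and at most $L$.

**Assumption 2.** For all $x,y$, $\mathbb E\|g(x;\xi)-g(y;\xi)\|^2\le\bar L^2\|x-y\|^2$. The value $\bar L=\infty$ means that no such condition is imposed.

An algorithm proceeds in rounds. In each round it chooses finitely many points and receives their stochastic gradients for one fresh i.i.d. sample. It may be randomized and may output any point. Let $\mathcal C(\epsilon)$ be the smallest budget of gradient evaluations with which some algorithm guarantees $\mathbb E\|\nabla F(w)\|\le\epsilon$ on every instance, in every dimension.

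The first lemma describes the error $e_t=z_t-\nabla F(w_t)$. Write $\mathbb E_t$ for expectation given the history up to $z_t$.

**Lemma 1.** *There is an absolute constant $A\ge2$ such that, under Assumption 1, Algorithm 1 satisfies*
$$e_{t+1}=(1-\beta)e_t+\beta b_t+\beta\zeta_t,$$
*where $b_t$ is determined by the history, $\mathbb E_t\zeta_t=0$, and*
$$\|b_t\|\le A\inf_pL_p\|v_t\|^p,\qquad \mathbb E_t\|\zeta_t\|^2\le A^2\Big(\frac{\sigma^2}m+\|e_t\|^2+\frac{L^2\|v_t\|^2}{m^3}\Big).$$

**Remark:** One estimator exploits all orders at once, and its variance does not grow with the order.

**Theorem 1.** *Let $\bar\omega=\min\{\omega(\epsilon),\bar L/\sigma\}$. If $\epsilon\le c\min\{\sigma,\Delta\bar\omega\}$, then under Assumptions 1 and 2,*
$$\mathcal C(\epsilon)\ge c\,\frac{\Delta\sigma^2\bar\omega}{\epsilon^3}.$$
*The hard objectives are entire, and their stochastic gradients are gradients of $C^\infty$ sample functions.*

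**Theorem 2.** *Suppose Assumption 1 holds. Write $\omega=\omega(\epsilon)$, let $\epsilon\le\min\{\sigma,\Delta\omega\}$, and choose*
$$\alpha=\frac1{1000A^2},\qquad m=\Big\lceil\frac L{\sigma\omega}\Big\rceil,\qquad \beta=\alpha\min\Big\{\frac{m\epsilon^2}{\sigma^2},\frac{\epsilon\omega}L\Big\},$$
$$T_0=\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{40}\beta\Big(\frac{\Delta\omega}{\alpha\epsilon}+5\Big)\Big\rceil .$$
*Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|\le\epsilon\tag{2}$$
*and uses at most $C(\Delta\sigma^2\omega\epsilon^{-3}+m\Delta L\epsilon^{-2})$ stochastic gradients.*

**Corollary 1.** *For fixed problem parameters and all sufficiently small $\epsilon$,*
$$c\le\frac{\mathcal C(\epsilon)}{\Delta\sigma\min\{\bar L,\sigma\omega(\epsilon)\}\,\epsilon^{-3}}\le C .$$
*When $\bar L=\infty$, the following hold.*

*(a) If $L_p=M(p!)^s/r^p$ with $M,r,s>0$, then $\mathcal C(\epsilon)=\Theta_s\big(\Delta\sigma^2r^{-1}\epsilon^{-3}\log^s(M/\epsilon)\big)$.*

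*(b) $\mathcal C(\epsilon)=O(\epsilon^{-3})$ if and only if $\liminf_pL_p^{1/p}<\infty$. In that case every objective in the class is band-limited: on each line, $\nabla F$ has compactly supported Fourier transform.*

**Remarks:**

- The case $s=1$ of (a) is the class of analytic objectives with uniform radius of convergence $r$.
- Smoothness of the objective is worth exactly as much as sample smoothness with constant $\sigma\omega(\epsilon)$, up to absolute factors.
- Outside the band-limited case, $\omega(\epsilon)\to\infty$ as $\epsilon\to0$. Theorem 2 then has $m=1$ for small $\epsilon$, so it uses one gradient per iteration.

### 2.2 The Original Adam⁺: A Tight Exponent

Adam⁺ and its power-normalized variants have the form
$$w_{t+1}=w_t-\eta(\|z_t\|)z_t,\quad \widehat w_{t+1}=w_t+\frac{w_{t+1}-w_t}\beta,\quad z_{t+1}=(1-\beta)z_t+\beta g_{t+1}(\widehat w_{t+1}).\tag{3}$$
Here $g_{t+1}$ averages $m$ samples and $z_0$ averages $T_0$ samples. Adam⁺ with its default exponent uses $\eta(\rho)=\alpha'\beta/\max(\rho^{1/2},\epsilon_0)$.

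**Theorem 3.** *Suppose Assumption 1 holds with $L_2<\infty$, and let $\epsilon\le\min\{\sigma,(\Delta^2L_2)^{1/3}\}$. Take $m=1$, and choose $\alpha,\beta,T_0,T$ as in Theorem 2 with $\sqrt{L_2/\epsilon}$ in place of $\omega$. Then Adam⁺ with $\alpha'=\alpha/\sqrt{L_2}$ and $\epsilon_0=\sqrt\epsilon$ satisfies (2) using at most*
$$C\big(\Delta\sigma^2\sqrt{L_2}\,\epsilon^{-3.5}+\Delta L\epsilon^{-2}\big)$$
*stochastic gradients.*

The next result lets the noise level depend on time, as the oracle of Liu et al. does. The proofs of Theorems 2 and 3 also allow this.

**Theorem 4.** *Let $\Delta=\sigma=1$, let $L_p=1$ for all $p$, and let $\epsilon\le c$. Consider (3) with any $\beta\in(0,1)$, any $m$, and any positive nonincreasing function $\eta$, subject to*
$$T_0\le m/\beta,\qquad T\ge20/\beta,\qquad \eta\big(\sqrt{\beta/(3m)}\big)\le1 .$$
*If (2) holds on every instance with independent, bounded, additive noise, then $mT\ge c\,\epsilon^{-3.5}$.*

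**Remark:** The conditions require that the initial batch fit in one averaging window, that the run last twenty windows, and that the step size at the noise level be at most $1/L$. For small $\epsilon$, they hold for Theorem 3 and for the three complexity bounds of Liu et al. quoted above. On this class, Algorithm 1 needs only $O(\epsilon^{-3})$ gradients with $m=1$. Theorem 4 concerns the randomly selected iterate and does not cover other output rules.

## 3 Conclusion

The dimension-free cost of stochastic nonconvex optimization is governed by $\min\{\bar L,\sigma\omega(\epsilon)\}$. Signed extrapolation comes within one logarithm of two-point variance reduction on analytic objectives, and no algorithm removes that logarithm under bounded variance alone. Adam⁺ is optimal for Lipschitz Hessians but gains nothing from further smoothness. Theorem 1 uses rare, large noise values, and we do not know whether the logarithm is necessary under additive Gaussian noise.

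## A Proof of Lemma 1

Let $G(s)=\nabla F(w_t+sv_t)$ and $D=G-K*G$. The average of the laws of the $S_j$ has density $1/(\pi(1+s^2))$. Since $\int k_\beta=1$ and $K$ is even,
$$\mathbb E_tz_{t+1}=(1-\beta)z_t+(K*G)(\beta)-(1-\beta)(K*G)(0).$$
Subtracting $G(\beta)=\nabla F(w_{t+1})$ gives the recursion, with
$$b_t=-D(0)-\frac{D(\beta)-D(0)}\beta,\qquad \zeta_t=\frac{z_{t+1}-\mathbb E_tz_{t+1}}\beta .$$

**Bias.** Fix $p$ with $L_p<\infty$. Then $G^{(p-1)}$ is $L_p\|v_t\|^p$-Lipschitz. In particular, $G,\dots,G^{(p-1)}$ grow at most polynomially, which justifies the convolutions below.

Put $K_0(s)=K(s/2)/2$. Its Fourier transform is supported in $[-c_0,c_0]$, so $K_0*K=K_0$ and $K_0*D^{(j)}=0$ for $j<p$. Also $\int K_0=1$ and $\int|uK_0(u)|\,du\le1$. Hence
$$\|D^{(j)}(s)\|=\Big\|\int K_0(u)\big(D^{(j)}(s)-D^{(j)}(s-u)\big)du\Big\|\le\operatorname{Lip}(D^{(j)}).$$
Applying this for $j=p-1,\dots,0$ yields
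$$\|D\|_\infty\le\operatorname{Lip}(D)\le\operatorname{Lip}(D^{(p-1)})\le(1+\|K\|_1)L_p\|v_t\|^p.\tag{4}$$
Thus $\|b_t\|\le2(1+\|K\|_1)L_p\|v_t\|^p$ for every such $p$.

**Variance.** We have $k_\beta(s)=K(s)-\int_0^1K'(s-\beta u)\,du$. Therefore $W$ and $W'$ are bounded and decay faster than any power, uniformly in $\beta$. Given the $S_j$, the oracle contributes variance at most $\|W\|_\infty^2\sigma^2/m$.

The remaining variance is that of $m^{-1}\sum_jY(\varphi_j)$, where $Y(\varphi)=W(\tan\varphi)(G(\tan\varphi)-z_t)$. The Lipschitz constant of $Y$ is at most
$$\sup_s(1+s^2)\Big[|W'(s)|\big(\|e_t\|+L\|v_t\||s|\big)+|W(s)|L\|v_t\|\Big]\le C(\|e_t\|+L\|v_t\|).$$
The $\varphi_j$ are independent and lie in intervals of length $\pi/m$. This variance is thus at most $C(\|e_t\|+L\|v_t\|)^2/m^3$. ∎

## B Proof of Theorem 1

We first construct the objective and then its samples. Take $w_0=0$.

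Say that $q:\mathbb R\to\mathbb R$ has *bandwidth* $b$ if $\|q^{(k)}\|_\infty\le b^k$ for all $k\ge0$. By Leibniz's rule, bandwidths add under multiplication. The function $\operatorname{sinc}s=\sin(s)/s=\int_0^1\cos(su)\,du$ has bandwidth $1$. Define
$$\Phi(s)=\frac1\pi\int_{-\infty}^s\operatorname{sinc}^2u\,du,\qquad \Psi=(2\Phi-1)^3 .$$
Both functions are increasing, $0\le\Phi\le1$, and $\Psi$ is odd with a triple zero at $0$. The functions $\Phi$ and $2\Phi-1$ have bandwidth $2$, so $\Psi$ has bandwidth $6$. From $\operatorname{sinc}^2s\ge1-s^2/3$ on $[-1,1]$, we get
$$\Phi'\ge1/5\ \text{ on }[-1,1],\qquad \Psi(1)\ge1/8.\tag{5}$$

Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. With $y_0=1$ and $R=1000N$, set
$$f(y)=-\sum_{i=1}^N\Psi(y_{i-1})\Phi(y_i),\qquad \chi(x)=\operatorname{sinc}(\|x\|/R),$$
$$H_U(x)=\chi(x)f(U^\top x)+\frac{\|x\|^2}{200}.$$

**Lemma 2.** *The function $H_U$ is entire and satisfies:*

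*(a) $H_U(0)-\inf H_U\le N$.*

*(b) $\|\nabla^{p+1}H_U(x)\|\le100^p$ for all $p\ge1$ and all $x$.*

*(c) $\|\nabla H_U(x)\|\ge1/120$ if $\|x\|\ge R$ or $\langle u_N,x\rangle<1$.*

*Proof.* The functions $\Phi$ and $\Psi$ are entire, and $\chi$ is an entire function of $\|x\|^2$. Part (a) follows from $H_U(0)\le0$ and $|\chi f|\le N$.

(b) Along a direction $v\in\mathbb R^N$ with $\|v\|\le1$, the $i$-th summand of $f$ has bandwidth $b_i=6|v_{i-1}|+2|v_i|$, where $v_0=0$. Since $\sum_ib_i^2\le64$, the $j$-th directional derivative of $f$ is bounded by
$$M_0=N,\qquad M_1=8\sqrt N,\qquad M_j=8^j\quad(j\ge2).$$

On a unit-speed line, $\chi$ has the form $\operatorname{sinc}(\|(a,s+s_0,0)\|/R)$. For $q\in\mathbb R^3$, $\operatorname{sinc}\|q\|$ is the average of $\cos\langle q,n\rangle$ over unit vectors $n$. So $\chi$ has bandwidth $1/R$ on every line.

For $k\ge2$, the $k$-th directional derivative of $\chi(x)f(U^\top x)$ is therefore at most
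$$\sum_{j=0}^k\binom kjR^{-(k-j)}M_j\le\sum_{j=0}^k\binom kj8^j=9^k .$$
The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal (Banach, 1938). Including the quadratic term gives $\|\nabla^{p+1}H_U\|\le10^{p+1}\le100^p$.

(c) If $\|x\|\ge R$, then $\|\nabla H_U(x)\|\ge10N-8\sqrt N-N/R\ge1$. Otherwise $\chi(x)\ge4/5$. Put $y=U^\top x$, and let $i$ be the first index with $y_i<1$. Then $y_{i-1}\ge1$. Since $\Psi'$ and $\Phi$ are nonnegative, $-\partial_if(y)\ge\Psi(1)\Phi'(y_i)$. Thus
$$-\langle u_i,\nabla H_U(x)\rangle\ge\frac{\Phi'(y_i)}{10}-\frac{y_i}{100}-\frac1{1000}.$$
By (5), this is at least $0.009$, both when $|y_i|\le1$ and when $y_i<-1$. ∎

The exact gradient of an analytic chain generally depends on all its coordinates. The next lemma moves the unwanted dependence into a very rare sample. Let $U^{(n)}$ denote $U$ with the columns after the $n$-th replaced by zero.

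**Lemma 3.** *Let $\theta\in(0,1]$, and let $\xi,\xi'$ be independent Bernoulli variables with means $\theta$ and $\theta'=\theta/N$. There are $\tau\in(0,1]$ and $Q\ge R$, depending only on $N$ and $\theta$, and $C^\infty$ functions $H_U(\cdot;\xi,\xi')$ with mean $H_U$, such that:*

*(a) For an absolute constant $C_1$ and all $x$,*
$$\mathbb E\|\nabla H_U(x;\xi,\xi')-\nabla H_U(x)\|^2\le C_1/\theta,\qquad \mathbb E\sup_x\|\nabla^2H_U(x;\xi,\xi')\|^2\le C_1/\theta .$$

*(b) For $0\le n<N$, call $x$ $n$-safe if $\|x\|>Q$ or $|\langle u_j,x\rangle|<\tau/2$ for all $j>n$. At every $n$-safe point,*
$$\nabla H_U(x;\xi,0)=\nabla H_{U^{(n+\xi)}}(x;\xi,0).$$

*Proof.* Write $\|\cdot\|_{C^2}$ for the largest supremum norm among a function, its gradient and its Hessian. Fix a smooth even $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Define
$$\widetilde\Psi(s)=\Psi(s)(1-\kappa(s/\tau)),\qquad \widetilde\chi(x)=\chi(x)\kappa(\|x\|/Q),$$
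$$\ell_i(y)=\widetilde\Psi(y_{i-1})\Phi(y_i),\qquad \widetilde f=-\sum_i\ell_i .$$

The triple zero of $\Psi$ gives $\|\Psi-\widetilde\Psi\|_{C^2}\le C\tau$. Next, $\operatorname{sinc}$ and its first two derivatives are $O(1/s)$, and the Hessian of a radial function $k(\|x\|)$ has eigenvalues $k''$ and $k'/\|x\|$. Hence $\|\chi-\widetilde\chi\|_{C^2}\le CR/Q$. The remainder
$$E(x)=\chi(x)f(U^\top x)-\widetilde\chi(x)\widetilde f(U^\top x)$$
thus satisfies $\|E\|_{C^2}\le CN(\tau+R/Q)$. Choose $\tau$ and $Q$ to make this at most $\sqrt{\theta'}$.

Let $q=|\widetilde\Psi|$, which is smooth because $\widetilde\Psi$ vanishes near $0$. Put
$$\Sigma_i=\sum_{j\ge i}q(y_j),\qquad \Gamma_i=\kappa(\Sigma_i),\qquad P=\sum_i\Gamma_i\ell_i .$$
For any $d\times N$ matrix $U$, with $y=U^\top x$, define
$$H_U(x;\xi,\xi')=\frac{\|x\|^2}{200}+\widetilde\chi(x)\Big[\widetilde f(y)+\Big(1-\frac\xi\theta\Big)P(y)\Big]+\frac{\xi'}{\theta'}E(x).\tag{6}$$

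(a) We claim $\|P\|_{C^2}\le C$. Since $q\ge0$ and $|q''|\le C$, Taylor's inequality gives $(q')^2\le Cq$. Fix $y$, and let dots denote derivatives along a unit vector $v$. Only the final segment of indices $I=\{i:\Sigma_i\le1\}$ contributes near $y$.

For $i\in I$, Cauchy–Schwarz gives $|\dot\Sigma_i|\le C$, and also $|\ddot\Sigma_i|\le C$. So $\Gamma_i,\dot\Gamma_i,\ddot\Gamma_i$ are bounded by $C$. Moreover, $\sum_{i\in I}q(y_{i-1})\le2$, which gives
$$\sum_I|\ell_i|\le2,\qquad \sum_I|\dot\ell_i|\le C\sum_I\sqrt{q(y_{i-1})}\,(|v_{i-1}|+|v_i|)\le C,$$
$$\sum_I|\ddot\ell_i|\le C\sum_i(v_{i-1}^2+v_i^2)\le C .$$
The product rule proves the claim. Now
$$H_U(x;\xi,\xi')-H_U(x)=(1-\xi/\theta)\widetilde\chi(x)P(U^\top x)+(\xi'/\theta'-1)E(x).$$
The two random coefficients have mean zero and second moments at most $1/\theta$ and $1/\theta'$. Together with Lemma 2(b), this proves (a).

(b) The $n$-safe set is open, so it suffices to compare function values on it. If $\|x\|>Q$, only the quadratic term remains. Otherwise $\widetilde\Psi(y_j)=0$ for $j>n$. Then $\ell_i=0$ for $i\ge n+2$, and $\Gamma_{n+1}=1$. The bracket in (6) equals a function of $y_1,\dots,y_n$ minus $(\xi/\theta)\ell_{n+1}$. This expression is unchanged when $U$ is replaced by $U^{(n+\xi)}$. ∎

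*Proof of Theorem 1.* Set
$$a=240\epsilon,\qquad b=\bar\omega/24000,\qquad N=\lfloor\Delta b/a\rfloor,\qquad \theta=C_1a^2/\sigma^2 .$$
The hypothesis ensures $N\ge1$ and $\theta\le1$. Take
$$F(w)=(a/b)H_U(bw),\qquad g(w;\xi,\xi')=a\nabla H_U(bw;\xi,\xi').$$
The initial gap is at most $\Delta$, the variance is at most $\sigma^2$, and the mean-squared smoothness constant is at most $\sigma b\le\bar L$. For every $p$,
$$\|\nabla^{p+1}F\|\le a(100b)^p\le\epsilon\bar\omega^p\le L_p .$$
Thus both assumptions hold.

Consider an algorithm with budget $T\le N/(8\theta)$, and write its queries in the variable $x=bw$. Pad its run to $T$ rounds and regard its output as a query in round $T+1$. Draw $U$ uniformly. Let $n_t=\xi_1+\dots+\xi_t$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $n_T<N$ and $\xi_1'=\dots=\xi_T'=0$. Condition on such coins and on the algorithm's random seed.

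Define an auxiliary run that answers round $t$ using $U^{(n_t)}$ in place of $U$. Its queries in round $t$ depend only on $u_1,\dots,u_{n_{t-1}}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. For a query with $\|x\|\le Q$ and any $j>n_{t-1}$, Chebyshev's inequality gives
$$\Pr\big(|\langle u_j,x\rangle|\ge\tau/2\big)\le\frac{4Q^2}{\tau^2(d-N)} .$$
Choose $d\ge N+32(T+1)NQ^2/\tau^2$. With probability at least $7/8$, every auxiliary query in every round $t$ is $n_{t-1}$-safe.

On this event, Lemma 3(b) and induction show that the true and auxiliary runs coincide. The output is then $n_T$-safe, so Lemma 2(c) gives $\|\nabla F\|\ge2\epsilon$ there. This happens with overall probability at least $5/8$. Hence some fixed $U$ gives expected gradient norm greater than $\epsilon$. Finally, $N/(8\theta)\ge c\Delta\sigma^2\bar\omega/\epsilon^3$. ∎

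## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* With $\bar x=\max(x,\epsilon)$, define
$$h(x)=\frac\alpha{\bar x\,\omega(\bar x)},\qquad q(x)=x^2h(x),\qquad h_0=h(0)=\frac\alpha{\epsilon\omega}.$$
The function $h$ is nonincreasing and $xh(x)$ is nondecreasing. Considering $y\le\lambda x$ and $y>\lambda x$ separately gives
$$xh(x)\,y\le\lambda q(x)+q(y)/\lambda\qquad(x,y\ge0,\ 0<\lambda\le1).\tag{7}$$
The parameters satisfy
$$\beta\le\alpha,\qquad L\beta h_0\le\alpha^2,\qquad \beta\sigma^2/m\le\alpha\epsilon^2,\qquad \beta L^2h_0^2/m^3\le\alpha^3.\tag{8}$$

Write $r=\|z_t\|$ and $\delta=\|e_t\|$. Then $\|v_t\|=s/\omega(\bar r)$, where $s=\alpha r/\bar r<1$. For any $s'\in(s,1)$, some $p$ has $(L_p/\bar r)^{1/p}\le\omega(\bar r)/s'$, and so $L_p\|v_t\|^p\le\bar rs/s'$. Letting $s'\to1$ in Lemma 1, and also using $p=1$, gives
$$\|b_t\|\le A\min\{\alpha r,\ L\|v_t\|\}.\tag{9}$$

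Smoothness, (7) with $\lambda=1/4$, and (8) imply
$$\begin{aligned}F(w_{t+1})-F(w_t)&\le-\beta q(r)+\beta rh(r)\delta+\tfrac12L\beta^2h_0q(r)\\&\le\beta\big(-\tfrac12q(r)+4q(\delta)\big).\end{aligned}\tag{10}$$
Lemma 1 gives
$$\frac{\mathbb E_t\|e_{t+1}\|^2-\delta^2}\beta\le-\delta^2+2\delta\|b_t\|+\beta\|b_t\|^2+\beta A^2\Big(\frac{\sigma^2}m+\delta^2+\frac{L^2\|v_t\|^2}{m^3}\Big).\tag{11}$$

The function $\Lambda(x)=\int_0^xh(\sqrt y)\,dy$ is concave with slope $h(\delta)\le h_0$ at $\delta^2$. Multiply (11) by this slope. By (7) and (9),
$$2h(\delta)\delta\|b_t\|\le2A\alpha\big(q(\delta)+q(r)\big),\qquad \|b_t\|^2\le A^2\alpha Lq(r),\qquad \|v_t\|^2\le h_0q(r).$$
Using (8) and $A^2\alpha=0.001$, we obtain
$$\mathbb E_t\Lambda(\|e_{t+1}\|^2)-\Lambda(\delta^2)\le\beta\big(-0.997q(\delta)+0.004q(r)+0.001h_0\epsilon^2\big).$$

Together with (10), this shows that $V_t=F(w_t)-\inf F+5\Lambda(\|e_t\|^2)\ge0$ satisfies
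$$\mathbb E_tV_{t+1}-V_t\le-\frac\beta4\big(q(r)+q(\delta)\big)+\frac{\beta h_0\epsilon^2}{200}.$$
Also $\mathbb EV_0\le\Delta+5h_0\epsilon^2$. Monotonicity of $xh(x)$ gives $x\le\epsilon/4+4q(x)/(h_0\epsilon)$ for all $x\ge0$. Since $\|\nabla F(w_t)\|\le r+\delta$, summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|\le\frac\epsilon2+\frac{2\epsilon}{25}+\frac{16\epsilon}{\beta T}\Big(\frac{\Delta\omega}{\alpha\epsilon}+5\Big)\le\epsilon .$$
Substituting the parameters into $T_0+mT$ gives the stated cost. ∎

*Proof of Corollary 1.* As $\epsilon\downarrow0$, $\omega(\epsilon)$ stays bounded below and $m$ stays bounded. Both theorems therefore apply, and the first term in Theorem 2 dominates. When $\bar L<\infty$ and $\epsilon\le\sigma$, SPIDER achieves $\mathbb E\|\nabla F\|\le\epsilon$ with at most $C(\Delta\bar L\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ gradients (Fang et al., 2018). This proves the main assertion.

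(a) Put $\ell=\log(M/\epsilon)\ge s$, so that $r\omega(\epsilon)=\inf_pe^{\ell/p}(p!)^{s/p}$. The inequalities $p!\ge(p/e)^p$ and $e^x\ge ex$ bound this below by $(\ell/s)^s$. Taking $p=\lceil\ell/s\rceil$ bounds it above by $(2e\ell/s)^s$.

(b) Let $\omega_*=\liminf_pL_p^{1/p}$. Letting $p\to\infty$ in (1) gives $\omega(\epsilon)\le\omega_*$. If $0<b<\omega_*$, then $L_p\ge b^p$ for all but finitely many $p$, so $L_p\ge\epsilon b^p$ for all $p$ once $\epsilon$ is small. Thus $\omega(\epsilon)\to\omega_*$, which proves the equivalence. If $\omega_*<\infty$ and $\|v\|<1/\omega_*$, then $\inf_pL_p\|v\|^p=0$. By (4), $G(s)=\nabla F(w+sv)$ equals $K*G$ and is band-limited. ∎

## D Proof of Theorem 3

Replace $\omega(\rho)$ by $\sqrt{L_2/\rho}$ in Appendix C. This preserves both monotonicity properties of $h$, and Adam⁺ has $w_{t+1}=w_t+\beta v_t$ and $\widehat w_{t+1}=w_t+v_t$. Its error obeys the recursion of Lemma 1 with $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$ and
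$$b_t=G(1)-G(0)-\frac{G(\beta)-G(0)}\beta=\int_0^1\big(G'(s)-G'(\beta s)\big)ds .$$
Hence $\|b_t\|\le\min\{L_2\|v_t\|^2/2,\ 2L\|v_t\|\}$. Since $L_2\|v_t\|^2\le\alpha^2\|z_t\|$, inequality (9) holds.

The first three conditions in (8) hold with $m=1$. The fourth was used only for the variance term $L^2\|v_t\|^2/m^3$, which is now absent. The proof of Theorem 2 therefore gives (2), and $T_0+T$ has the stated bound. ∎

## E Proof of Theorem 4

Put $\nu=\sqrt{\beta/(3m)}$, $\gamma=\eta(\nu)\le1$ and $h=\gamma/\beta$. We show that
$$\gamma T>\frac1{16\epsilon^2},\qquad h\nu^2\le C\epsilon^{3/2}.\tag{12}$$
Since $\gamma/m=3h\nu^2$, these imply $mT\ge c\epsilon^{-3.5}$.

Each objective below depends only on an *active* block of coordinates. The other coordinates are *idle*. Every sample adds noise, with random signs, along one unused coordinate of each block. We can thus give the noise of batch $t+1$ an active part of norm $\varsigma$ and an idle part of norm $s_t$, both orthogonal to all earlier vectors. The variance constraint is
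$$\beta(\varsigma^2+s_t^2)\le\beta/m=3\nu^2.\tag{13}$$
The initial batch has only idle noise, of norm $\nu$. This is allowed because $T_0\nu^2\le1$.

**Step 1: a shallow slope.** Take $F(x)=\sin(4\epsilon x)$, start at $0$, and set $\varsigma=0$ and $s_t^2=2\nu^2/\beta$. The idle part of $z_t$ always has norm at least $\nu$, and its active part has size at most $4\epsilon$. Each step therefore moves $x$ by at most $4\epsilon\gamma$. If $16\epsilon^2\gamma T\le1$, every iterate has gradient norm at least $4\epsilon\cos1>\epsilon$. This contradicts (2) and proves the first half of (12).

**Step 2: freezing the normalization.** The next two objectives are radial in the active block, and the run starts at a minimizer. All inner products are then independent of the random signs, and $\|z_0\|=\nu$.

From now on, let $w_t,x_t,y_t$ denote the active parts of $w_t,\widehat w_{t+1},z_t$, and put $G_t=\nabla F(x_t)$. As long as $\|z_t\|$ remains equal to $\nu$, recursion (3) becomes
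$$x_{t+1}=x_t-\gamma(G_t+\varsigma u_t),\qquad w_{t+1}=(1-\beta)w_t+\beta x_t,\qquad hy_t=w_t-x_t,\tag{14}$$
where $x_0=w_0$ and the $u_t$ are the fresh orthonormal noise directions. To keep $\|z_{t+1}\|=\nu$, choose the deterministic number $s_t$ by
$$\beta s_t^2=(2-\beta)\nu^2-2(1-\beta)\langle y_t,G_t\rangle-\beta\|G_t\|^2-\beta\varsigma^2 .$$
The right side is nonnegative, and (13) holds, provided that
$$\beta\varsigma^2\le\nu^2/8,\qquad \|G_t\|\le\varsigma,\qquad |\langle y_t,G_t\rangle|\le3\beta\varsigma^2.\tag{15}$$
By induction, it suffices to verify (15) along (14).

**Step 3: a quadratic.** Take $F(x)=\mu\|x\|^2/2$ with $\mu=\min(1,1/h)/2$, and let $\beta\varsigma^2=\nu^2/8$. Put $q=\gamma\mu=\min(\gamma,\beta)/2$. Orthogonality gives $\|x_t\|^2\le\gamma^2\varsigma^2/q$, and the average $w_t$ obeys the same bound. So $\|G_t\|^2\le q\varsigma^2$ and $|\langle y_t,G_t\rangle|\le2\beta\varsigma^2$, proving (15).

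For $j<t$, the coefficient of $u_{t-1-j}$ in $w_t$ has absolute value
$$\gamma\varsigma\sum_{i<j}\beta(1-\beta)^{j-1-i}(1-q)^i\ge\gamma\varsigma(1-q)^j\big(1-(1-\beta)^j\big).$$
With $n=\lceil1/q\rceil$, this is at least $c\gamma\varsigma$ for $n\le j<2n$. Hence, for $t\ge2n$,
$$\|\nabla F(w_t)\|^2\ge c\,q\varsigma^2\ge c\min(h,1)\nu^2 .$$
Step 1 and $T\ge20/\beta$ give $2n\le6/\min(\gamma,\beta)\le T/2$. So (2) forces $\min(h,1)\nu^2\le C\epsilon^2$. If $h\le48$, this proves (12). We may therefore assume $h>48$, which gives $\beta<1/48$ and $\nu\le C\epsilon$.

**Step 4: a sphere of minimizers.** Take $F(x)=\cos\|x\|$ and $\|w_0\|=\pi$. On every line, $F$ is entire of exponential type at most $1$ and bounded by $1$. By Bernstein's inequality (Boas, 1954), all derivatives of such a function are bounded by $1$. With Banach's theorem, this shows that $F$ belongs to the class.

Choose $\varsigma$ so that
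$$r:=h\sqrt\beta\,\varsigma=\min(h\nu,1)/3,$$
and put $D=\gamma\varsigma^2=r^2/h$. We claim that $d_t=\|x_t\|-\pi$ stays in $[0,D/3]$. The gradient step changes $d_t$ to $d_t-\gamma\sin d_t\in[0,(1-\gamma/2)d_t]$. The orthogonal noise then increases it by at most $\gamma^2\varsigma^2/(2\pi)\le\gamma D/6$. The claim follows by induction.

Consequently $\|G_t\|\le D/3\le\sqrt\beta\,\varsigma/9$. Since $\|x_t\|,\|w_t\|\le4$, we also have $|\langle y_t,G_t\rangle|\le8D/(3h)\le3\beta\varsigma^2$. Thus (15) holds.

Now write
$$y_t=\sum_{s<t}\beta(1-\beta)^{t-1-s}(G_s+\varsigma u_s).$$
The gradient part has norm at most $\sqrt\beta\,\varsigma/9$. The noise part has squared norm $\beta\varsigma^2(1-(1-\beta)^{2t})/(2-\beta)$. Therefore $\|x_t-w_t\|\le2r$ for all $t$, and $\|x_t-w_t\|\ge r/2$ for $t\ge1/\beta$.

Unroll the identity
$$\|w_{t+1}\|^2=(1-\beta)\|w_t\|^2+\beta\|x_t\|^2-\beta(1-\beta)\|x_t-w_t\|^2,$$
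using $\|x_t\|^2\le\pi^2+3D$. For $t\ge3/\beta$, it gives
$$\|w_t\|^2\le\pi^2+3r^2/h-r^2/8\le\pi^2-r^2/16 .$$
Also $\|w_t\|\ge\pi-2r\ge\pi-2/3$. Hence $\|\nabla F(w_t)\|=\sin(\pi-\|w_t\|)\ge cr^2$ for at least half of the iterates, and (2) forces $r^2\le C\epsilon$. For small $\epsilon$, this means $h\nu\le C\sqrt\epsilon$. Multiplying by $\nu\le C\epsilon$ proves (12). ∎

## F Related Work

**Extrapolated momentum.** Extrapolated averaging appears in Wang et al. (2017) and Arnold et al. (2019). Cutkosky & Mehta (2020) obtain $O(\epsilon^{-3.5})$ with fully normalized steps, and Theorem 3 establishes that rate for the normalization of Adam⁺. He (2024) introduces signed combinations of several extrapolations at each fixed order. The exponents for fixed $p$ are therefore not new here. Chayti & Jaggi (2026) randomize momentum corrections, using same-sample gradient differences or Hessian-vector products.

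**Lower bounds.** The product form of the chain and the confining quadratic come from Carmon et al. (2017a), who also use random rotations. Hiding a link behind a Bernoulli variable with a smooth gate is due to Arjevani et al. (2019). Analytic chains occur in the noiseless bounds of Carmon et al. (2017b) and Zhou (2026), and Zhang et al. (2026) give noiseless randomized bounds at each fixed order. A chain with a finite radius of convergence cannot be compressed indefinitely within a fixed analytic class, so rescaling it does not produce the logarithm in Corollary 1. The new ingredients in Theorem 1 are the band-limited chain and radial cutoff, and the rare sample that carries the analytic remainder. Noise in fresh orthogonal coordinates, as in Theorem 4, follows Drori & Shamir (2019).

**Kernel methods.** Randomized higher-order kernels go back to Polyak & Tsybakov (1990) in derivative-free optimization. Kernels whose Fourier transform is flat near zero are standard in nonparametric estimation, and inequality (4) is a form of the classical Bohr–Favard inequality. Lemma 1 applies these tools to the lag of a moving average.
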